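# Strategic Successive Refinement with K Decoders: Sharp Convergence Orders and the Value of a Finite Private Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian persuasion of $K$ decoders who observe nested sets of noiseless messages about a finite-alphabet i.i.d. source. Each decoder's distortion depends on the source and on its own action, and ties are broken against the encoder. For two decoders, Bou Rouphael and Le Treust stated a single-letter limit for the encoder's optimal distortion. We determine the limit for every $K$ and all rates, correcting their formula at zero private rate. We show that the gap to the limit at blocklength $n$ is always $O(n^{-1/2})$, and is $O(\log n/n)$ for Lebesgue-almost every source and rate vector. Examples with two decoders show that neither order can be improved. We then consider two decoders, a public link of positive rate, and a private link with only $L$ possible messages for the whole block. We give the exact limit for every $L$. For large $L$ it is within $L^{-cL}$ of the value at vanishing positive private rate, where $c>0$ depends on the instance. A binary example shows that the order $L\log L$ of this exponent is optimal.

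## I. Introduction

An encoder and its decoders need not agree on how the transmitted information should be used. Crawford and Sobel [1] studied this conflict without commitment. Kamenica and Gentzkow [2] introduced Bayesian persuasion, in which the sender commits to a signal. Le Treust and Tomala [3] found the limiting value of persuasion over a channel of limited capacity, and treated decoder side information in [4].

The closest work is by Bou Rouphael and Le Treust [5]. They consider two decoders, one public link and one private link. Their Theorem 1 states that the encoder's optimal distortion converges to a single-letter expression under the successive refinement constraints of Rimoldi [6]. Their later papers consider decoders with interdependent costs [7], [8] and cascade networks [9]. These are first-order results, with no speed of convergence. For one decoder who shares the encoder's objective, Zhang, Yang and Wei [10] showed under regularity conditions that the speed is $\log n/n$.

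A private link can also serve as a key for the public link. Schieler and Cuff [11] showed that, in lossless transmission, a uniform key with an unbounded number of values forces maximal distortion on an eavesdropper. They raised the question of the tradeoff for a key of fixed size. In game theory, public messages that encrypt private recommendations appear in [12] and, recently, in [13].

This paper strengthens the theorem of [5] in three ways.

- It determines the limit for any number of nested decoders and all nonnegative rates.
- It gives the optimal order of convergence, both over all instances and for almost every source and rate vector.
- For two decoders and positive public rate, it gives the limit for every fixed size $L$ of the private message set. These values fill in a jump that can occur at zero private rate, and they converge at worst-case speed $2^{-\Theta(L\log L)}$.

The constants in the bounds depend on the instance and are not optimized. Interdependent decoder costs are not treated.

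The proofs in [3], [5] make the decoders' beliefs close to their targets. Our code makes them exactly equal to their targets, outside a public event of probability $O(1/n)$. It combines systematic sampling [14] with soft covering and the likelihood encoder [15], using a pointwise Chernoff bound on type classes as in [16]. The idea of hiding individual letters with a short key comes from [11]. For fixed $L$ we use a non-uniform key built from a Hadamard matrix. The order $L^{\Theta(L)}$ was suggested by the results of Alon and Vũ [17] on ill-conditioned binary matrices.

### A. Notations

All alphabets are finite and logarithms are in base 2. We write $[N]=\{1,\dots,N\}$, $U^n=(U_1,\dots,U_n)$ and $W_{1:k}=(W_1,\dots,W_k)$. The simplex over $\mathcal X$ is $\Delta(\mathcal X)$, and $\|\cdot\|$ is the $\ell_1$ norm. The type of $U^n$ is $\hat P$, and $\mathcal T_p$ is the set of sequences of type $p$. Under a law $Q$, the conditional law of $U$ given an observation $y$ is $Q_U^y$. We condition only on values of positive probability. The binary entropy function is $H_b$.

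## II. System Model

The source $U^n$ is i.i.d. with a law $P\in\Delta(\mathcal U)$ of full support, where $|\mathcal U|\ge2$. Decoder $k\in[K]$ observes $M_{1:k}$. Thus decoder 1 is the least informed, which reverses the numbering of [5]. For $K=2$, link 1 is public and link 2 is private.

**Definition 1.** Given message set sizes $N_1,\dots,N_K$, the encoding and decoding strategies are maps
$$\sigma:\mathcal U^n\to\Delta([N_1]\times\dots\times[N_K]),\qquad \tau_k:[N_1]\times\dots\times[N_k]\to\Delta(\mathcal V_k^n).$$
The decoders randomize independently.

**Definition 2.** The distortion functions are $d_k(u,v_k)$ for decoder $k$ and $d_e(u,v_{1:K})$ for the encoder. They are arbitrary, and after an affine change we assume $0\le d_e\le1$. Let $BR_k(\sigma)$ be the set of strategies $\tau_k$ that minimize $\mathbb E\sum_t d_k(U_t,V_{k,t})$, and put
$$J(\sigma)=\max_{\tau_k\in BR_k(\sigma),\ k\in[K]}\ \mathbb E\Big[\frac1n\sum_{t=1}^n d_e(U_t,V_{1,t},\dots,V_{K,t})\Big].$$

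In the game, the encoder announces $\sigma$, the source and messages are drawn, and the decoders play the best responses that are worst for the encoder. The coding problem is
$$D_e^n[N_1,\dots,N_K]=\inf_\sigma J(\sigma).$$
For $\mathbf R\in[0,\infty)^K$, we write $D_e^n(\mathbf R)$ for this value when $N_k=2^{\lfloor nR_k\rfloor}$. The cumulative rates are $S_k=R_1+\dots+R_k$.

## III. Main Results

**Definition 3.** For $q\in\Delta(\mathcal U)$, let $V_k^\star(q)=\arg\min_v\sum_u q(u)d_k(u,v)$. A *scheme* is a law $Q$ of $(U,W_1,\dots,W_K)$ on finite sets. A *selection* for $Q$ is a tuple of functions with $g_k(w_{1:k})\in V_k^\star(Q_U^{w_{1:k}})$. The value of $Q$ is the maximum over selections
$$\Phi(Q)=\max_g\ \mathbb E_Q\,d_e\big(U,g_1(W_1),\dots,g_K(W_{1:K})\big).$$

**Definition 4.** Let
$$\Gamma(p,\mathbf s)=\inf\big\{\Phi(Q):\ Q_U=p,\ I(U;W_{1:k})\le s_k\text{ for all }k\big\}.$$
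Let $D_e^\star(\mathbf R)$ be the same infimum at $(P,\mathbf S)$, with the added constraint that $W_k$ is constant whenever $R_k=0$. For positive rates, $D_e^\star(\mathbf R)=\Gamma(P,\mathbf S)$.

**Theorem 1.** *Fix $K\ge1$ and the distortion functions.*

*(a) For every $P$ of full support and every $\mathbf R\in[0,\infty)^K$, there is $C$ such that*
$$0\le D_e^n(\mathbf R)-D_e^\star(\mathbf R)\le \frac{C}{\sqrt n}\qquad\text{for all }n\ge1.$$

*(b) For Lebesgue-almost every $(P,\mathbf R)$, there is $C$ such that*
$$0\le D_e^n(\mathbf R)-D_e^\star(\mathbf R)\le \frac{C\log n}{n}\qquad\text{for all }n\ge2.$$

*(c) Neither order can be improved in general. For $K=2$, there is an instance with positive rates whose gap is $\Omega(n^{-1/2})$. There are also distortion functions for which the gap is $\Omega(\log n/n)$ at every point of a nonempty open set of $(P,\mathbf R)$.*

For the second result we take $K=2$ and write a scheme as a law of $(U,W,Z)$, where $W$ is public and $Z$ is private.

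**Definition 5.** Let $\mathbb Q_L(p,R,\delta)$ be the set of schemes in which $Z$ takes at most $L$ values, $Z$ is independent of $W$, and
$$\|Q_U^z-p\|\le\delta,\qquad I(U;W\mid Z=z)\le R+\delta\qquad\text{for every }z.$$
Put
$$D_L(R)=\inf_{Q\in\mathbb Q_L(P,R,0)}\Phi(Q),\qquad D_\infty(R)=\Gamma\big(P,(R,R)\big).$$

At $\delta=0$, the variable $Z$ is independent of $U$ and of $W$ separately, so it acts as a key. By Lemma 4 below, $D_\infty(R)=\lim_{r\downarrow0}D_e^\star(R,r)$ for $R>0$.

**Theorem 2.** *Let $K=2$ and $R>0$.*

*(a) For every $L\ge1$,*
$$\lim_{n\to\infty}D_e^n\big[2^{\lfloor nR\rfloor},L\big]=D_L(R).$$

*(b) There is $c>0$, depending on $P$, $R$ and the distortion functions, such that for all large $L$,*
$$0\le D_L(R)-D_\infty(R)\le L^{-cL}.$$

*(c) There is an instance with binary source, binary actions and $R=1$ such that for every $L\ge1$,*
$$D_L(R)-D_\infty(R)\ge\tfrac1{192}(L+1)^{-2(L+1)}.$$

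**Remark 1.** At rates $(R,0)$, Theorem 1 of [5] gives the limit $D_\infty(R)$. The true limit is $D_1(R)$, which can be larger by Theorem 2(c). The special-case discussion in [5] does use $D_1(R)$, but treats it as an instance of the general formula. At positive rates our limit agrees with theirs. Their coding argument assumes $R_2>I(U;W_2|W_1)$, which the constraints do not imply. The code below covers the whole constraint set.

**Remark 2.** In the limit of long blocks, a loss of at most $\varepsilon$ relative to $D_\infty(R)$ is achieved with $\log\log\frac1\varepsilon-\log\log\log\frac1\varepsilon+O(1)$ private bits in total. The instance in Theorem 2(c) needs that many.

We will use the following properties of $\Phi$. Throughout, $W_{K+1}$ stands for $U$.

**Lemma 1.**

*(i) If $A$ is a function of $W_1$, then $\Phi(Q)=\sum_aQ(a)\,\Phi(Q(\cdot|a))$.*

*(ii) Let $Q'$ be the law of $(U,Y_{1:K})$, and let $W_k$ be a function of $Y_{1:k}$ for $k\le K$. Suppose that for each $k\in[K+1]$, the law of $W_k$ given $Y_{1:k-1}$ is $Q(\cdot|W_{1:k-1})$. Then $\Phi(Q')=\Phi(Q)$.*

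*(iii) Let $K=2$. Suppose two schemes have the same law of $(U,W_1)$ and that, given each $w_1$, the two laws of decoder 2's belief are within total variation distance $\eta$. Then their values differ by at most $\eta$.*

*(iv) One may take $\mathcal W_k=\mathcal V_k$ in the definition of $\Gamma$, and $|\mathcal W|\le|\mathcal V_1||\mathcal V_2|^L$ in that of $D_L$.*

The proof is in Appendix A.

## IV. Converse Proofs

Let $T$ be uniform on $[n]$ and independent of everything else. The following reduction is essentially Lemma 4 of [5].

**Lemma 2.** *For any law of $U^n$ and any $\sigma$, we have $J(\sigma)=\Phi(Q^\sigma)$, where $Q^\sigma$ is the law of $(U_T,(M_1,T),M_2,\dots,M_K)$.*

*Proof.* All expected distortions depend on $\tau_k$ only through its marginals at the stages $t$. The strategy is a best response exactly when each marginal is supported on the optimal actions for the law of $U_t$ given $m_{1:k}$. The encoder's distortion is multilinear in these marginals, so its maximum is attained at deterministic ones. These are the selections for $Q^\sigma$. ∎

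### A. Converse of Theorem 1

If all rates are zero, Lemma 2 and Lemma 1(i) give $D_e^n=D_e^\star$. Otherwise, let $j$ be the first index with $R_j>0$. Put $U=U_T$, $W_j=(M_j,T)$, and $W_k=M_k$ for $k\ne j$. Then $W_k$ is constant whenever $R_k=0$, and
$$nI(U;W_{1:k})=\sum_tI(U_t;M_{1:k})\le I(U^n;M_{1:k})\le nS_k.$$
Decoders $k<j$ have belief $P$ with or without $T$. Hence every selection for this scheme is a selection for $Q^\sigma$, and $J(\sigma)\ge D_e^\star(\mathbf R)$.

### B. Converse of Theorem 2(a)

We first show that an approximately feasible scheme can be repaired at small cost.

**Lemma 3.** *For $R>0$ there is $\delta_0=\delta_0(P,R)>0$ with the following property. Let $0<\delta\le\delta_0$, $\|p-P\|\le\delta$ and $Q\in\mathbb Q_L(P,R,\delta)$. Then some $Q'\in\mathbb Q_L\big(p,(1-\sqrt\delta/2)R,0\big)$, with one more public symbol, satisfies $\Phi(Q')\le\Phi(Q)+\sqrt\delta$.*

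*Proof.* Put $\gamma=\sqrt\delta$ and $r_z=p+\frac{1-\gamma}{\gamma}(p-Q_U^z)$. Since $\|r_z-p\|\le2\gamma$, this is a probability vector for small $\delta$.

With probability $1-\gamma$, draw from $Q$. Otherwise let $W$ be a new symbol, draw $Z\sim Q_Z$, and draw $U\sim r_Z$. In the resulting scheme $Q'$, the variables $W$ and $Z$ are independent, and $U\sim p$ given each $z$. Moreover,
$$I_{Q'}(U;W|Z=z)=(1-\gamma)I_Q(U;W|Z=z)+(1-\gamma)D(Q_U^z\|p)+\gamma D(r_z\|p).$$
We have $D(q\|p)\le\|q-p\|^2\log e/\min_up(u)$. So the right side is at most $(1-\gamma)R+O(\delta)$, which is at most $(1-\gamma/2)R$ for small $\delta$. Lemma 1(i) gives the bound on $\Phi(Q')$. ∎

Fix a small $\eta>0$ and an encoder $\sigma$ with sizes $(2^{\lfloor nR\rfloor},L)$. Let $Q_m$ be the law of $(U,W,Z)=(U_T,T,M_2)$ given $M_1=m$. Here $W$ and $Z$ are independent. By Lemmas 1(i) and 2,
$$J(\sigma)=\sum_m\mathbb P(m)\Phi(Q_m).$$

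Call $(m,z)$ *bad* if $\mathbb P(m,z)<2^{-n(R+\eta)}$ or $\|\mathbb E[\hat P|m,z]-P\|>\eta$. By counting and by Jensen's and Markov's inequalities, the bad pairs have total probability at most
$$L2^{-n\eta}+\mathbb E\|\hat P-P\|/\eta=o(1),$$
uniformly in $\sigma$. For any other pair, the conditional law of $U_T$ is within $\eta$ of $P$, and
$$nI(U_T;T|m,z)\le\sum_tD(P_{U_t|m,z}\|P)\le D(P_{U^n|m,z}\|P^{\otimes n})\le\log\frac1{\mathbb P(m,z)}\le n(R+\eta).$$

By Markov's inequality again, the messages $m$ whose conditional probability of a bad pair is at most $\eta^2$ have total probability $1-o(1)$. Fix one of them with $\Phi(Q_m)\le J(\sigma)+o(1)$.

If no value of $Z$ is bad under $Q_m$, put $Z'=Z$. Otherwise put $Z'=*$ when $Z$ is bad or when an independent coin of bias $\eta$ comes up heads, and put $Z'=Z$ in the remaining cases. Then $Z'$ takes at most $L$ values, and $W$ is independent of $(Z,Z')$. The conditional laws given values other than $*$ are unchanged.

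If $*$ is used, it has probability between $\eta$ and $2\eta$, and given $*$ the value $Z$ is bad with probability at most $\eta$. So the law of $U$ given $*$ is within $3\eta$ of $P$, and
$$I(U;W|Z'=*)\le I(U;W|Z,Z'=*)\le R+\eta+\eta\log|\mathcal U|.$$

The scheme $(U,W,Z')$ therefore lies in $\mathbb Q_L(P,R,\delta)$ with $\delta=(3+\log|\mathcal U|)\eta$. By Lemma 1(iii), its value is at most $\Phi(Q_m)+2\eta$. Lemma 3 gives
$$D_L(R)\le J(\sigma)+o(1)+2\eta+\sqrt\delta.$$
Take the infimum over $\sigma$, let $n\to\infty$, and then let $\eta\to0$.

## V. Achievability Proof of Theorem 1

### A. Alternative Formulation

**Lemma 4.** *On the set where $p$ has full support and $\mathbf s\in(0,\infty)^K$, the function $\Gamma$ is locally Lipschitz. It has a second-order Taylor expansion at almost every point.*

*Proof.* On the open convex set where $p$ has full support and $h_k<H(p)$ for all $k$, define
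$$F(p,\mathbf h)=\inf\{\Phi(Q):Q_U=p,\ H(U|W_{1:k})\ge h_k\text{ for all }k\}\in[0,1].$$
Mix two schemes by a coin that is included in $W_1$. This averages the source marginals and the conditional entropies. By Lemma 1(i), it also averages the values. Hence $F$ is convex.

A finite convex function on an open set is locally Lipschitz, and by Alexandrov's theorem it has a second-order expansion almost everywhere [18, Ch. 6]. Finally, $\Gamma(p,\mathbf s)=F(p,H(p)\mathbf 1-\mathbf s)$, and this change of variables is a smooth diffeomorphism. ∎

### B. Achievability Scheme

Case (A) of the next lemma is used for Theorem 1, and case (B) for Theorem 2.

**Lemma 5.** *Fix the alphabets $\mathcal U,\mathcal W_1,\dots,\mathcal W_K$ and $\mu>0$. There is $c$ such that the following holds for $n\ge c$. Let $p$ be a type with $\min_up(u)\ge\mu$, let $U^n$ be uniform on $\mathcal T_p$, and let $Q$ be a scheme with $Q_U=p$. Assume one of these conditions.*

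*(A) For every $k$, $N_k\ge n^c$ and $\log(N_1\cdots N_k)\ge nI(U;W_{1:k})+c\log n$.*

*(B) $K=2$, $Q\in\mathbb Q_L(p,R,0)$, $N_2=L$ and $\log N_1\ge nR+c\log n$.*

*Then some encoder has $J(\sigma)\le\Phi(Q)+c/n$.*

*Proof.* We treat (A) first. All constants depend only on the alphabets and on $\mu$. Put
$$n_0=\Big\lceil\frac{(K+1)\prod_{k\le K}|\mathcal W_k|}{\mu}\Big\rceil,\qquad n'=n-n_0.$$

*1) Refinement step.* A *word of level* $k\ge1$ marks $n_0$ positions as idle and gives each of the other positions, called active, a label $w_{1:k}$. The word of level 0 gives every position the empty label.

Step $k\in[K+1]$ takes a word of level $k-1$, an ordering $\pi$ of $[n]$, and a number $\xi\in[0,1)$. Step 1 begins by declaring the last $n_0$ positions of $\pi$ idle. For each label $w=w_{1:k-1}$ that occurs, partition $[0,1)$ into half-open intervals of lengths $Q(w_k|w)$, in a fixed order. List the $r$ active positions with label $w$ in the order $\pi$. To the $i$th of them, append the symbol $w_k$ whose interval contains $\xi+i/r\bmod1$.

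This step has three properties.

- **(P1)** For a fixed input word, fixed $\pi$ and uniform $\xi$, the new symbol at each active position with label $w$ has law exactly $Q(\cdot|w)$.
- **(P2)** As $\xi$ varies, at most $n|\mathcal W_k|$ words are produced. Indeed, each position changes symbol at no more than $|\mathcal W_k|$ points of the circle.
- **(P3)** After step $k$, each label count is within $k$ of $n'Q(w_{1:k})$. This follows by induction, since an interval of length $\lambda$ contains $\lfloor r\lambda\rfloor$ or $\lceil r\lambda\rceil$ of $r$ equally spaced points.

Step $K+1$ appends a source symbol to each active position. By (P3) and the choice of $n_0$, each symbol $u$ is used at most $np(u)$ times. Fill the idle positions uniformly among all completions to a sequence in $\mathcal T_p$.

For a reachable word $a$ of level $k$, let $\nu_k(\cdot|a)$ be the law of this final sequence when the remaining steps use independent uniform $\pi$ and $\xi$. This law is invariant under every permutation of positions that preserves $a$. In particular, $\nu_0$ is uniform on $\mathcal T_p$.

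If $\nu_k(u^n|a)>0$, then (P3) shows that the joint type of $(u^n,a)$ is within $O(1/n)$ of $Q_{UW_{1:k}}$. The orbit of $u^n$ under the permutations preserving $a$ is a conditional type class. By the standard bounds on such classes and on the continuity of entropy [19, Ch. 2], it has at least $2^{nH(U|W_{1:k})-O(\log n)}$ elements. Since $|\mathcal T_p|\le2^{nH(p)}$, there is $c_1$ such that
$$|\mathcal T_p|\,\nu_k(u^n|a)\le n^{c_1}2^{nI(U;W_{1:k})}.\tag{1}$$

*2) Codebook generation.* Put $B_k=\lfloor N_k/(2n|\mathcal W_k|)\rfloor$. If $c$ is large enough, then $B_k\ge1$ and
$$B_1\cdots B_k\ge n^{c_1+4}\,2^{nI(U;W_{1:k})}.\tag{2}$$

The codebook is a tree of depth $K$ whose root carries the word of level 0. Each node $x$ of depth $k-1$ carries a word $a(x)$ and a list of $B_k$ orderings. To move from $x$ to a child, choose $j\in[B_k]$ and $\xi$ independently and uniformly, and apply step $k$ with the $j$th ordering. The child is identified by $j$ and the resulting word.

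By (P2), there are at most $N_k/2$ children. The message $M_k$ names the child, and one value of $M_1$ is kept as a spare. A node $x$ of depth $k$ is reached with probability $\mathbb P(x)\le1/(B_1\cdots B_k)$. For $u^n\in\mathcal T_p$, define
$$\rho_k(u^n)=|\mathcal T_p|\sum_{x\text{ of depth }k}\mathbb P(x)\,\nu_k(u^n|a(x)),\qquad\text{so that }\rho_0=1.$$

We claim that the lists can be chosen so that
$$\rho_k(u^n)\le(1+1/n)^k\qquad\text{for all }k\le K\text{ and }u^n\in\mathcal T_p.\tag{3}$$
Fix the tree to depth $k-1$, satisfying (3), and draw all orderings for step $k$ independently and uniformly. Then $\rho_k(u^n)$ is a sum of independent terms, one for each pair of a node of depth $k-1$ and an index $j$. Its mean is $\rho_{k-1}(u^n)$. By (1) and (2), each term lies in $[0,n^{-4}]$.

Chernoff's bound states that a sum of independent variables in $[0,b]$ with mean at most $m$ exceeds $(1+\epsilon)m$ with probability at most $\exp(-\epsilon^2m/(3b))$, for $0<\epsilon\le1$. Take $\epsilon=1/n$ and $m=(1+1/n)^{k-1}$. A union bound shows that (3) fails at level $k$ with probability at most $|\mathcal U|^ne^{-n^2/3}<1$. This proves the claim.

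*3) Encoding strategy.* Put $\alpha=(1+1/n)^{-K}\ge1-K/n$, and define a joint law of $(U^n,M_{1:K})$ as follows. With probability $\alpha$, draw a path $M_{1:K}$ to a leaf $x$, and draw $U^n\sim\nu_K(\cdot|a(x))$. Assign the remaining mass by
$$\mathbb P(M_1=\text{spare},\ U^n=u^n)=\frac{1-\alpha\rho_K(u^n)}{|\mathcal T_p|},$$
with the other messages equal to 1. This is nonnegative by (3), and it makes $U^n$ exactly uniform on $\mathcal T_p$. The encoder $\sigma$ is the conditional law of the messages given $U^n$.

*4) Control of beliefs.* Condition on a non-spare $M_1$, on the index $j$ used at the root, and on $T=t$, where $t$ is active under that ordering. This event is determined by $(M_1,T)$. Let $W_k$ be the symbol appended at position $t$ in step $k$. For $k\le K$, it is a function of $M_{1:k}$.

By (P1), the law of $W_k$ given $M_{1:k-1}$ is exactly $Q(\cdot|W_{1:k-1})$ for every $k\in[K+1]$. By Lemma 1(ii), the conditional scheme has value $\Phi(Q)$. The spare message and the idle positions have total probability at most $(K+n_0)/n$. Lemmas 1(i) and 2 give
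$$J(\sigma)\le\Phi(Q)+(K+n_0)/n.$$

*5) Case (B).* Replace step 2 by drawing one value $z\sim Q_Z$ and appending it to every active position. Each node of depth 1 then has at most $L$ children, and $\rho_2=\rho_1$. Property (P1) holds for this step because $Z$ is independent of $W$.

Given $z$, the counts are within $O(1)$ of $n'Q(\cdot|z)$, whose source marginal is $p$. So the idle positions can be filled as before, and (1) holds for $k=1$ with $R$ in place of $I(U;W_1)$. Only the first level needs the Chernoff argument, and the rest of the proof is unchanged. ∎

*Conclusion for positive rates.* Put $\mu=\min_uP(u)/2$ and $\epsilon_n=c_2\log n/n$, with $c_2$ large. The encoder announces $\hat P$ on link 1, which takes $O(\log n)$ bits.

If $\|\hat P-P\|\le\mu$, it chooses a feasible scheme with $\mathcal W_k=\mathcal V_k$ whose value is within $1/n$ of $\Gamma(\hat P,\mathbf S-\epsilon_n\mathbf 1)$. It then applies Lemma 5(A), whose conditions hold for large $n$. The other types have exponentially small probability. By Lemmas 1(i) and 2,
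$$D_e^n(\mathbf R)\le\mathbb E\,\Gamma(\hat P,\mathbf S-\epsilon_n\mathbf 1)+O(1/n).\tag{4}$$

Since $\Gamma$ is bounded and locally Lipschitz, for all $p$ and all large $n$ we have
$$\Gamma(p,\mathbf S-\epsilon_n\mathbf 1)\le\Gamma(P,\mathbf S)+C(\epsilon_n+\|p-P\|).$$
Together with $\mathbb E\|\hat P-P\|^2\le|\mathcal U|/n$, this proves part (a) for positive rates.

For almost every $(P,\mathbf R)$, the rates are positive and $\Gamma$ has a second-order expansion at $(P,\mathbf S)$. By boundedness, there are then a vector $\lambda$ and a constant $C$ such that, for all $p$ and all large $n$,
$$\Gamma(p,\mathbf S-\epsilon_n\mathbf 1)\le\Gamma(P,\mathbf S)+\lambda\cdot(p-P)+C(\epsilon_n+\|p-P\|^2).$$
Since $\mathbb E\hat P=P$, inequality (4) proves part (b). Part (c) is proved in Appendix C.

### C. Special Cases

It remains to prove part (a) when some, but not all, rates are zero.

*1) $R_k=0$ for some $k\ge2$.* Decoders $k-1$ and $k$ have the same observation. Merge them into one decoder with action $(v_{k-1},v_k)$ and distortion $d_{k-1}+d_k$. Its set of optimal actions is the product of theirs. So $D_e^\star$ is unchanged, and by Lemma 2 so is $D_e^n$. We may therefore assume $R_2,\dots,R_K>0$.

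*2) $R_1=0$.* Decoder 1 always has belief $P$. Restrict its actions to $V_1^\star(P)$ and set $d_1=0$, which changes neither value. In this new instance, consider $\mathbf R'=(R_2/2,R_2/2,R_3,\dots,R_K)$.

A code for $\mathbf R'$ becomes a code for $\mathbf R$ when its first two messages are both sent on link 2. Decoders $k\ge2$ see the same messages as before. Decoder 1 is indifferent among all strategies, so it only loses best responses. Hence
$$D_e^n(\mathbf R)\le D_e^n(\mathbf R')\le D_e^\star(\mathbf R')+C/\sqrt n\le D_e^\star(\mathbf R)+C/\sqrt n.$$
The last step holds because every scheme feasible for $\mathbf R$ is feasible for $\mathbf R'$.

## VI. Achievability Proof of Theorem 2

### A. Fixed Number of Private Messages

Fix $Q\in\mathbb Q_L(P,R,0)$ and a small $\delta>0$. The encoder announces $\hat P$ publicly. If $\|\hat P-P\|\le\delta$, it applies Lemma 3 with $p=\hat P$, followed by Lemma 5(B). For large $n$, the rate margin $R\sqrt\delta/2$ covers the $O(\log n)$ extra bits. Thus
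$$\limsup_{n\to\infty}D_e^n\big[2^{\lfloor nR\rfloor},L\big]\le\Phi(Q)+\sqrt\delta.$$
Together with Section IV-B, this proves part (a).

### B. Large Number of Private Messages

Every scheme in $\mathbb Q_L(P,R,0)$ has $I(U;W,Z)=I(U;W|Z)\le R$, so $D_L(R)\ge D_\infty(R)$. The upper bound uses a non-uniform analogue of the one-time pad.

**Lemma 6.** *Let $q$ have full support on a finite set $\mathcal X$. There is $c>0$ such that for all large $L$ there exist a law $\tilde q$ on $\mathcal X$, a random key $Z_0\in[L]$, and an independent random map $f:[L]\to\mathcal X$ with these properties:*

- *$\|\tilde q-q\|\le L^{-cL}$;*
- *$f(Z_0)$ has law $\tilde q$ given any value of $Z_0$;*
- *$f(Z_0)$ has law $\tilde q$ given any value of $f$.*

The proof is in Appendix B.

Take a minimizing sequence $(Q_i)$ for $D_\infty(R)$ on the alphabets $\mathcal W_k=\mathcal V_k$. After passing to a subsequence, the $Q_i$ have a common support, and each conditional law $q_{i,w}$ of $W_2$ given $W_1=w$ converges to some $q_w$. Let $q=\bigotimes_wq_w$, viewed as a law on functions from values of $W_1$ to values of $W_2$. Let $\mathcal X$ be its support.

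Apply Lemma 6 with $L-1$ keys. For some fixed $c'>0$ and all large $L$, we get $\|\tilde q-q\|\le\eta^2$ with $\eta=L^{-c'L}$. Let $\tilde q_w$ be the marginals of $\tilde q$. Choose $i$ so large that $\Phi(Q_i)\le D_\infty(R)+\eta$ and $\|q_{i,w}-\tilde q_w\|\le2\eta^2$ for all $w$.

The last key will absorb the remaining error. Put
$$q'_w=\tilde q_w+(q_{i,w}-\tilde q_w)/\eta.$$
On the support of $q_w$, the entries of $\tilde q_w$ are bounded away from zero and the correction is at most $2\eta$. Off that support, $q'_w=q_{i,w}/\eta\ge0$. So $q'_w$ is a probability vector for large $L$. Both $q'_w$ and $\tilde q_w$ are supported within the support of $q_{i,w}$, and
$$(1-\eta)\tilde q_w+\eta q'_w=q_{i,w},\qquad\|q'_w-q_{i,w}\|\le2\eta.\tag{5}$$

Draw $W_1$, $f$ and $Z$ independently. Here $W_1$ has its law under $Q_i$, and $Z$ equals $Z_0$ with probability $1-\eta$ and $L$ otherwise. If $Z<L$, let $W_2$ be the value of the function $f(Z)$ at $W_1$. If $Z=L$, draw $W_2\sim q'_{W_1}$. Finally, draw $U\sim Q_i(\cdot|W_1,W_2)$ and put $W=(W_1,f)$.

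By (5), the triple $(U,W_1,W_2)$ has law $Q_i$ given any $f$. So the scheme $(U,W,W_2)$ has value $\Phi(Q_i)$ by Lemma 1(i). On the event $Z<L$, the belief given $(W,Z)$ equals the belief given $(W,W_2)$. By Lemma 1(iii), the scheme $(U,W,Z)$ has value at most $D_\infty(R)+2\eta$.

Given any $Z=z$, the law of $(U,W_1,W_2)$ is within $2\eta$ of $Q_i$, and $U$ is independent of $W$ given $(W_1,W_2)$. By data processing and continuity of entropy on these fixed alphabets,
$$I(U;W|Z=z)\le I(U;W_1,W_2|Z=z)\le R+O\big(\eta\log\tfrac1\eta\big).$$
So the scheme $(U,W,Z)$ belongs to $\mathbb Q_L(P,R,\sqrt\eta)$ for large $L$. Lemma 3 gives
$$D_L(R)\le D_\infty(R)+2\eta+\eta^{1/4},$$
which proves part (b). Part (c) is proved in Appendix D.

## Appendix A. Proof of Lemma 1

Put $\phi_{K+1}=d_e(u,v_{1:K})$ and
$$\phi_k(w_{1:k};v_{1:k-1})=\max_{v_k\in V_k^\star(Q_U^{w_{1:k}})}\mathbb E\big[\phi_{k+1}(W_{1:k+1};v_{1:k})\mid w_{1:k}\big].$$
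Since the observations are nested, backward induction gives $\Phi(Q)=\mathbb E\phi_1(W_1)$.

(i) The number $\phi_1(w_1)$ depends only on $Q(\cdot|w_1)$.

(ii) By iterated conditioning, the law of $U$ given $Y_{1:k}$ is $Q_U^{W_{1:k}}$. Downward induction on $k$ then shows that the recursion for $Q'$ at $y_{1:k}$ equals the recursion for $Q$ at the corresponding $w_{1:k}$.

(iii) The function $\phi_2$ lies in $[0,1]$ and depends only on $v_1$ and on decoder 2's belief. Decoder 1 has the same optimal actions in both schemes. Hence $\phi_1$ changes by at most $\eta$.

(iv) Suppose several beliefs share an optimal action. Then any action that is optimal for a mixture of them with positive weights is optimal for each of them.

Fix a selection $g$ and replace $W_k$ by $g_k(W_{1:k})$. Each new observation of decoder $k$ pools old observations that share an optimal action. So every selection for the new scheme induces a selection for the old one, and $\Phi$ does not increase. The mutual informations do not increase either.

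For $D_L$, apply the same argument after replacing $W$ by $\big(g_1(W),(g_2(W,z))_z\big)$ and keeping $Z$. The new public variable is a function of $W$, so it remains independent of $Z$. ∎

## Appendix B. Proof of Lemma 6

The first step encodes $\ell$ digits in base $\ell$ using $2\ell$ real weights and bounded integer coefficients.

**Lemma 7.** *Let $\ell\ge4$ be a power of two and let $\theta\in\ell^{-\ell}\mathbb Z$. There are $x\in[-\frac12,\frac12]^{2\ell}$ and a random vector $r\in\{-3,\dots,3\}^{2\ell}$ such that $\mathbb Er=0$ and $r\cdot x\in\theta+\mathbb Z$ always.*

*Proof.* Let $\mathsf H$ be Sylvester's Hadamard matrix of order $\ell$. Its entries are $\pm1$ and $\mathsf H^{\mathsf T}\mathsf H=\ell I$. Put $y_j=\ell^{j-1}\theta$ for $j\in[\ell]$, and $x=(y,\mathsf Hy)$.

Denote the standard basis of $\mathbb R^{2\ell}$ by $e_1,\dots,e_\ell,e'_1,\dots,e'_\ell$, and put $e_{\ell+1}=0$. Define
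$$a_i=\sum_j\mathsf H_{ij}e_j-e'_i,\qquad b_j=\sum_i\mathsf H_{ij}e'_i-e_{j+1}.$$
These vectors have entries in $\{0,\pm1\}$. Their inner products with $x$ are zero, except that $b_\ell\cdot x=\ell^\ell\theta\in\mathbb Z$.

Orthogonality gives $b_j+\sum_i\mathsf H_{ij}a_i=\ell e_j-e_{j+1}$. By telescoping,
$$e_1=\sum_{j=1}^\ell\ell^{-j}\Big(b_j+\sum_i\mathsf H_{ij}a_i\Big).$$
The absolute values of the coefficients sum to at most $(\ell+1)/(\ell-1)\le2$. Hence $e_1/2$ is the mean of a random vector $\zeta$ with values in $\{0,\pm a_i,\pm b_j\}$.

Take $r=e_1-2\zeta$. Then $\mathbb Er=0$ and $r\cdot x\in\theta+\mathbb Z$. Since $r$ is integral, we may reduce each coordinate of $x$ modulo 1. ∎

We now prove Lemma 6. The case $|\mathcal X|=1$ is trivial. Otherwise write $\mathcal X=\{0,\dots,m\}$ and call its elements colours. Put $b=\lceil8/\min_iq_i\rceil$, and let $\ell$ be the largest power of two with $6\ell mb\le L$. Then $\ell>L/(12mb)$.

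Round $q_1,\dots,q_m$ down to multiples of $\ell^{-\ell}$ and give the remaining mass to colour 0. This defines $\tilde q$. For some $c>0$ and all large $L$, we have $\|\tilde q-q\|\le2m\ell^{-\ell}\le L^{-cL}$, and $b\tilde q_i\ge4$ for every $i$.

*Keys.* Put $\Omega=4\ell mb$. For each $i\in[m]$, take $(x_i,r_i)$ from Lemma 7 with $\theta=\Omega\tilde q_i$. For each $i\in[m]$, $j\in[2\ell]$ and each sign, form a group $G_{ij}^\pm$ of $b$ keys, each of weight $(1\pm x_{ij})/2$. Add a group $G_0$ of $2\ell mb$ keys of weight 1.

There are $6\ell mb\le L$ keys, of total weight $\Omega$. Draw $Z_0$ with probability proportional to weight. Any unused keys have probability zero.

*Colour counts.* Let $\beta$ be a random integer vector with sum $b$, mean $b\tilde q$, and $|\beta_i-b\tilde q_i|\le1$ for all $i$. The sampling in Section V-B provides such a vector. Let $\mathbf u_i$ be the unit vector of colour $i$. Give $G_{ij}^\pm$ the colour counts
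$$\beta\pm r_{ij}(\mathbf u_i-\mathbf u_0).$$
These are nonnegative integers with sum $b$ and mean $b\tilde q$. The vector of total colour weights over all these groups is
$$\omega=2\ell m\beta+\sum_{i=1}^m(r_i\cdot x_i)(\mathbf u_i-\mathbf u_0).$$

Give $G_0$ the counts $\Omega\tilde q-\omega$. Coordinates $1,\dots,m$ of this vector are integers by Lemma 7. The coordinates sum to $2\ell mb$, so coordinate 0 is an integer too. The mean of the vector is $2\ell mb\,\tilde q$. Since $|r_i\cdot x_i|\le3\ell$, each coordinate is at least $8\ell m-2\ell m-3\ell m\ge0$.

*The map.* Within each group, assign the colours uniformly at random subject to the counts, and let $f$ be the resulting colouring. Each key has colour law $\tilde q$, because the mean counts of its group are proportional to $\tilde q$. Each realization of $f$ has total colour weights $\Omega\tilde q$. These are the two conditional properties required. ∎

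## Appendix C. Proof of Theorem 1(c)

### A. The Order $\log n/n$

Let $U$ be Bernoulli($\theta$), let $d_e=d_1=\mathbf 1\{u\ne v_1\}$ with $v_1\in\{0,1\}$, and let $d_2=0$. Then $D_e^n$ is the optimal expected Hamming distortion with $2^{\lfloor nR_1\rfloor}$ codewords, and $D_e^\star$ is the distortion-rate function $D(R_1)$.

For $0<\theta<1/2$ and $0<R_1<H_b(\theta)$, the theorem of [10] states that the best code with at most $2^{nR_1}$ codewords has expected distortion
$$D(R_1)+\big(|D'(R_1)|/2+o(1)\big)\frac{\log n}{n}.$$
Here $D'(R_1)\ne0$, and $R_2>0$ is arbitrary. This gives the required open set.

### B. The Order $n^{-1/2}$

Let $U$ be a fair bit. Put $(b_0,b_1)=(\frac13,\frac34)$ and $(\lambda_0,\lambda_1)=(\frac35,\frac25)$, so that $\lambda_0b_0+\lambda_1b_1=\frac12$. With $\kappa=1-H_b$, take
$$R_1=\lambda_0\kappa(b_0)+\lambda_1\kappa(b_1),\qquad R_2=1.$$
Let $\mathcal V_1=\{0,1,*\}$ and $\mathcal V_2=\{0,1\}$, with
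$$d_1(u,0)=u-b_0,\quad d_1(u,1)=b_1-u,\quad d_1(u,*)=0,\quad d_2(u,v_2)=v_2(b_1-u).$$
Identify a belief with the probability it gives to $U=1$. Action 0 is optimal for decoder 1 exactly at beliefs at most $b_0$. Action 1 is optimal for either decoder exactly at beliefs at least $b_1$. Set $d_e=0$ if $(v_1,v_2)=(0,u)$ or $(v_1,v_2)=(1,1)$, and $d_e=1$ otherwise.

Consider the scheme that splits decoder 1's belief into $b_0-\delta$ and $b_1+\delta$. It reveals $U$ to decoder 2 in the first case, and nothing more in the second. Its value is 0, and $I(U;W_1)\to R_1$ as $\delta\to0$. By Lemma 4, $D_e^\star(\mathbf R)=0$.

Now fix any encoder and deterministic best responses, with encoder distortion $\varepsilon$. Write $A\approx B$ when $\mathbb E|A-B|=O(1+n\varepsilon)$, with an absolute constant. This relation is preserved by fixed linear combinations and by conditional expectation. For $v\in\{0,1\}$, let $n_v$ be the number of stages with $V_{1,t}=v$, and put
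$$X_v=\sum_{t:V_{1,t}=v}(U_t-b_v),\qquad Y=n_1-\lambda_1n,\qquad G=\sum_t(U_t-\tfrac12).$$
Optimality for decoder 1 gives
$$\mathbb E[X_0|M_1]\le0\le\mathbb E[X_1|M_1].\tag{6}$$

Let $q_v$ be the Bernoulli($b_v$) law, with $b_*=\frac12$, and put
$$\Lambda=\sum_t\log\big(2q_{V_{1,t}}(U_t)\big)-nR_1.$$
For each $m_1$, the product $\prod_tq_{v_{1,t}(m_1)}(u_t)$ sums to 1 over $u^n$. Bounding $\sigma(m_1|u^n)$ by 1 gives $\mathbb E2^\Lambda\le1$, and hence $\mathbb E\Lambda^+\le1$.

Let $s$ be the slope of the chord of $\kappa$ between $b_0$ and $b_1$. Then $s\ne0$, and $-1=\kappa'(b_0)<s<\kappa'(b_1)=\log3$. We have $\log(2q_v(u))=\kappa(b_v)+\kappa'(b_v)(u-b_v)$, and action $*$ is used at most $n\varepsilon$ times in expectation. Therefore
$$\Lambda\approx s(b_1-b_0)Y-X_0+(\log3)X_1,\qquad G\approx(b_1-b_0)Y+X_0+X_1.\tag{7}$$
It follows that
$$\Lambda-sG\approx(1+s)(-X_0)+(\log3-s)X_1.$$

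Take expectations, using (6), $\mathbb EG=0$ and $\mathbb E\Lambda\le1$. This gives $\mathbb E[X_v|M_1]\approx0$ for both $v$, and $\mathbb E\Lambda\ge-O(1+n\varepsilon)$. Since $\mathbb E\Lambda^+\le1$, we obtain $\Lambda\approx0$. Conditioning the first relation of (7) on $M_1$ gives $Y\approx0$. Consequently,
$$X_0\approx(\log3)X_1.\tag{8}$$

By the definition of $d_e$, we have $X_0\approx\sum_{t:V_{1,t}=0}(V_{2,t}-b_0)$, which is a function of $M_{1:2}$. By (8), it follows that $X_1\approx\mathbb E[X_1|M_{1:2}]$. Optimality for decoder 2 gives
$$\mathbb E[X_1|M_{1:2}]\ge-\#\{t:(V_{1,t},V_{2,t})=(1,0)\}.$$
So the negative part of this conditional expectation has mean at most $n\varepsilon$. The conditional expectation itself has mean $\mathbb EX_1=O(1+n\varepsilon)$. Thus $X_1\approx0$, and (7) and (8) give $G\approx0$.

But $\mathbb E|G|=\Theta(\sqrt n)$. Hence $\varepsilon=\Omega(n^{-1/2})$, uniformly over encoders. ∎

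## Appendix D. Proof of Theorem 2(c)

Let $U$ be Bernoulli($\theta$) with $\theta=\sqrt2-1$, and let $R=1$. Take $\mathcal V_1=\{-1,1\}$, $\mathcal V_2=\{0,1\}$ and
$$d_1=-v_1(u-\theta),\qquad d_2=\mathbf 1\{u\ne v_2\},\qquad d_e=(1-d_1+d_2)/3.$$
Every scheme has value $(1+\varepsilon)/3$, where
$$\varepsilon=\mathbb E\big|\mathbb E[U|W]-\theta\big|+\mathbb P\big(U\ne g_2(W,Z)\big)$$
for any selection $g$. Taking $W$ constant and $Z=U$ shows that $D_\infty(1)=1/3$.

Let $Q\in\mathbb Q_L(P,1,0)$. We may assume $\varepsilon<1$. Form the binary matrix $A(z,w)=g_2(w,z)$. Since $Z$ is independent of $W$ and of $U$,
$$\mathbb E_Z\big|\mathbb E_WA(Z,W)-\theta\big|\le\varepsilon,\qquad\mathbb E_W\big|\mathbb E_ZA(Z,W)-\theta\big|\le\varepsilon.\tag{9}$$

Delete every row and every column whose average differs from $\theta$ by more than $\sqrt\varepsilon$. By Markov's inequality, this removes mass at most $\sqrt\varepsilon$ on each side. After renormalizing, every remaining row and column average is within $2\sqrt\varepsilon$ of $\theta$. So the zero-sum game on the remaining matrix has a value $v$ with $|v-\theta|\le2\sqrt\varepsilon$.

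This value is attained at a vertex of the row player's linear program. The vertex solves a nonsingular system of order at most $L+1$ with coefficients in $\{0,\pm1\}$. By Cramer's rule and Hadamard's determinant inequality, $v$ is rational with denominator at most $(L+1)^{(L+1)/2}$.

On the other hand, any rational $v\in[0,1]$ with denominator $b$ satisfies
$$b^{-2}\le|(v+1)^2-2|=|v-\theta|\,(v+1+\sqrt2)\le4|v-\theta|.\tag{10}$$
Hence $\varepsilon\ge(L+1)^{-2(L+1)}/64$. The excess value is $\varepsilon/3$, which proves the claim. ∎

**Remark 3.** If $Z$ is uniform on at most $L$ values, every column average has denominator at most $L$. Then (9) and (10) give an excess value of at least $1/(12L^2)$. So the speed in Theorem 2(b) requires non-uniform keys in this instance.
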